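# Black-Box ε-Strategyproof Approximation of Any Voting Rule: Polynomial Time and Logarithmically Many Voters at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule can be made approximately strategyproof if we may elect any alternative that would win after a few ballots are changed. Known constructions for arbitrary rules need the number of changes each alternative requires, which is NP-hard to compute even for single transferable vote. We show that it is enough to be able to run the rule. Fix $\epsilon,\rho\in(0,1)$, and suppose there are $m$ alternatives and at least $O(\rho^{-1}\epsilon^{-2}\log m)$ voters. Given any deterministic rule as a black box, our algorithm takes polynomial time and is $\epsilon$-strategyproof. It always returns an alternative that the rule elects after at most a $\rho$ fraction of the ballots are discarded. With quasi-polynomially many calls it discards only $O(\epsilon^{-2}\log m)$ ballots. For small fixed $\epsilon$, large $m$ and a large enough polynomial number of voters, this is optimal up to an absolute constant among reductions making at most $2^m$ calls. Assuming one-way functions, differential privacy admits no comparable result: for some polynomial-time rule, efficient private approximation needs nearly $m$ voters.

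## 1 Introduction

The alternatives in a crowdsourced election are often written by the participants, and may outnumber the voters. Lee [2015] asked whether such an election can ask few questions, protect its ballots, and leave little to gain from lying. He achieved all three for tournament voting rules, which depend only on pairwise vote counts. His algorithm runs the rule on a sample of voters, so it needs no knowledge of how the rule works.

The price of this simplicity is a weak guarantee. The output wins in a nearby table of pairwise counts, but need not win in any nearby profile of ballots. Lee left guarantees on profiles as an open direction. His theorem for all tournament rules also assumes more voters than alternatives, and it does not cover rules such as single transferable vote (STV).

The earlier mechanism of Birrell and Pass [2011] has the opposite strengths. It covers every rule, and its output wins after $O(m^2/\epsilon)$ ballots are changed. The exponential mechanism [McSherry and Talwar, 2007] improves this to $O(\epsilon^{-1}\log m)$ if a constant probability of error is allowed. Both mechanisms, however, score each alternative by the number of ballots that must change for it to win. For STV, even the smallest nonzero score is NP-hard to approximate [Hillebrand *et al.*, 2026].

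This leaves a basic question. *Does every efficiently computable voting rule have an efficiently computable, approximately strategyproof approximation?* It is the voting counterpart of the search for black-box reductions from mechanism design to algorithm design [Hartline and Lucier, 2010], here without payments or priors.

### 1.1 Our Contribution

We answer the question positively for every fixed accuracy, provided that the number $n$ of voters is at least logarithmic in $m$.

- Our main result is an $\epsilon$-strategyproof reduction that works for every deterministic rule once $n\ge O(\rho^{-1}\epsilon^{-2}\log m)$. It makes $m^{O(\epsilon^{-2}\log(2/\rho))}$ calls to the rule, and always returns the exact winner among some $(1-\rho)n$ or more of the submitted ballots. With $n^{O(\epsilon^{-2}\log m)}$ calls, it discards only $O(\epsilon^{-2}\log m)$ ballots (Theorem 1).
- We prove a matching lower bound for small fixed $\epsilon$, large $m$, and $n$ a large enough polynomial in $m$. A reduction making at most $2^m$ calls must alter $\Omega(\epsilon^{-2}\log m)$ ballots, even if it may rewrite them (Theorem 2). Thus the $1/\epsilon$ rate of the exponential mechanism is out of reach for such reductions. For large $m$, the number of calls must also be exponential in $1/\epsilon$ (Theorem 3).
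- Lee's other two requirements do not extend in the same way. Assuming one-way functions, for each $\gamma>0$ some polynomial-time rule has no efficient private approximation with $m^{1-\gamma}$ voters (Theorem 4). Some rule needs $\Omega(nm\log m)$ comparisons even when a quarter of the ballots may be altered (Theorem 5).
- Under our reduction, a member of a coalition of $t$ voters gains at most $2\epsilon\sqrt t$ (Theorem 6).

The supporting lemmas are stated and proved in the Appendix.

## 2 Related Work

Scoring an outcome by the number of records that must change to produce it is known in differential privacy as inverse sensitivity [Asi and Duchi, 2020]. Hillebrand *et al.* [2026] study private mechanisms that must be correct when the margin of victory is large. They give efficient ones for several rules, and prove a hardness result for STV. Their requirement places no restriction on the outcome of a close election, whereas ours applies to every election.

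The closest techniques are privacy wrappers, which evaluate a black-box function on subsets of the data [Kohli and Laskowski, 2023; Linder *et al.*, 2025; Steinke and Steinke, 2025]. We borrow three ideas from this work: averaging over the depth of deletion, deleting whole blocks to save calls, and hiding a few decisive records to prove a query lower bound. The wrappers of Linder *et al.* and of Steinke and Steinke return a number *between* the smallest and largest observed values. Alternatives have no meaningful order, so such an output may be an alternative that comes nowhere near winning. Afzali *et al.* [2026] treat vector-valued functions with a convex-hull guarantee. Theorem 4 shows that, under its assumption, no efficient private wrapper can give our guarantee with logarithmically many voters.

Bagging combined with the inflated argmax stabilizes any black-box classifier [Soloff *et al.*, 2024]. It returns a set of labels, and its stability is an average over the record removed. Strategyproofness requires a bound for every voter and every false ballot. To our knowledge, the selection step of Algorithm 1 and the lower bound of Theorem 2 are new.

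## 3 Model

There is a set $C$ of $m\ge2$ alternatives, and there are $n$ voters. A profile $P$ assigns a ranking of $C$ to each voter. In a partial profile, some entries may instead be $\bot$, meaning that the ballot was discarded. A *base rule* $f$ maps partial profiles deterministically to $C$. If a rule is defined only for $n$ voters, we read $\bot$ as one fixed ranking.

### 3.1 Approximate winners

We measure error in altered ballots, following Birrell and Pass.

**Definition 1.** An alternative $w$ is a *$\lambda$-winner* of $f$ at $P$ if $w=f(P')$ for a partial profile $P'$ that differs from $P$ in at most $\lambda$ entries. It is a *$\lambda$-discard winner* if all the differing entries can be taken to be $\bot$.

Replacing one ranking changes at most $m-1$ comparisons involving any given alternative. So for a tournament rule, with $\bot$ read as a fixed ranking, a $\rho n$-winner is a $\rho$-approximate winner in Lee's sense. It is also certified by an actual profile within normalized Kendall-tau distance $\rho$.

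**Example 1.** Under plurality with alphabetical tie-breaking, let A, B and C receive 41, 21 and 38 votes. Then C is a 2-winner and a 4-discard winner, while B is not even a 12-winner. A wrapper that sees the outcomes A and C and returns something between them may return B. □

### 3.2 Approximate strategyproofness

A utility function $u:C\to[0,1]$ is consistent with a ranking if it never increases as we move down the ranking.

**Definition 2.** A randomized rule $M$ is *$\epsilon$-strategyproof* if
$$\mathbb E[u(M(P'))]\le \mathbb E[u(M(P))]+\epsilon$$
whenever the profiles $P$ and $P'$ differ in one voter's ranking and $u$ is consistent with that voter's ranking in $P$.

It suffices that the total variation distance $\mathrm{TV}(M(P),M(P'))$ be at most $\epsilon$ for all such pairs.

A *reduction* is a randomized algorithm that receives $P$ and may call $f$ on partial profiles of its choice, adaptively. It is a *$(\lambda,\epsilon)$-reduction* if, for every base rule $f$, it is $\epsilon$-strategyproof and returns a $\lambda$-winner with probability at least $9/10$ on every profile.

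### 3.3 Differential privacy

**Definition 3.** A randomized rule $M$ is *$\alpha$-differentially private* if $\Pr[M(P)=c]\le(1+\alpha)\Pr[M(P')=c]$ for all $c\in C$ and all profiles $P,P'$ that differ in one ranking.

Let $\operatorname{dist}(P,c)$ be the least $\lambda$ for which $c$ is a $\lambda$-winner. The exponential mechanism selects $c$ with probability proportional to $(1+\alpha)^{-\operatorname{dist}(P,c)/2}$. For $\alpha\le1$, it is $\alpha$-differentially private and is an $(O(\alpha^{-1}\log m),\alpha)$-reduction. It is our benchmark when computation is unlimited.

## 4 Selecting an approximate winner by discarding ballots

Algorithm 1 splits the voters into $g$ blocks and runs $f$ with every choice of $2s$ blocks removed. For each small set $R$ of blocks, it records which alternatives win some run that omits $R$. It then finds the shortest convex combination of these records, and uses the squared coordinates as a lottery. All norms are Euclidean.

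> **ALGORITHM 1: SHORTEST-MIXTURE**
>
> **Input:** a profile $P$, a base rule $f$, and positive integers $s,g$ with $2s\le g\le n$
>
> **Output:** a winning alternative
>
> 1. Independently of $P$, split the voters into blocks $1,\dots,g$, each of size at most $\lceil n/g\rceil$.
> 2. For each $Z\subseteq[g]$ with $|Z|=2s$, let $w_Z$ be the winner under $f$ when the blocks in $Z$ are discarded.
> 3. For each $R\subseteq[g]$ with $|R|\le 2s$, let $a_R\in\{0,1\}^C$ be the indicator vector of $\{w_Z: Z\supseteq R\}$.
> 4. Draw $r$ uniformly from $\{0,\dots,s-1\}$.
> 5. Find the point $v_r$ of minimum norm in $K_r=\operatorname{conv}\{a_R:|R|\le r\}$.
> 6. **Return** $c$ with probability $v_r(c)^2/\|v_r\|^2$.

**Theorem 1.** *Let $\epsilon,\rho\in(0,1)$, $s=\lceil4\epsilon^{-2}\ln m\rceil$, $k=2s$ and $k\le g\le n$. For every base rule $f$, changing one ballot moves the output of Algorithm 1 by at most $\epsilon$ in total variation, so the algorithm is $\epsilon$-strategyproof. It makes at most $(eg/k)^k$ calls to $f$, and otherwise takes time polynomial in $n$, $m$ and $(eg/k)^k$. Moreover:*

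*(a) If $n\ge2k/\rho$ and $g=\lceil2k/\rho\rceil$, it always returns a $\rho n$-discard winner, and $(eg/k)^k\le(9/\rho)^k=m^{O(\epsilon^{-2}\log(2/\rho))}$.*

*(b) If $g=n$, it always returns a $k$-discard winner.*

*Proof.* The vectors $a_R$ have three immediate properties. Each is nonzero. If $R\subseteq R'$, then $a_{R'}\le a_R$ in every coordinate. Finally, $a_R$ does not depend on the ballots in the blocks of $R$.

*The norms are bounded.* Define $K_r$ and $v_r$ as in Step 5 for all $0\le r\le s$, and put $N_r=\|v_r\|^2$. If $|R|,|R'|\le s$, then $\langle a_R,a_{R'}\rangle\ge\|a_{R\cup R'}\|^2\ge1$. Hence every point of $K_s$ has squared norm at least 1. The sets $K_r$ grow with $r$, so
$$m\ge N_0\ge N_1\ge\dots\ge N_s\ge1. \tag{1}$$

*Each lottery is compared with one that ignores a given block.* Fix a block $j$ and let $W=\{j\}$. For $0\le r<s$, let $u_r$ be the point of minimum norm in
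$$\operatorname{conv}\{a_{R\cup W}:|R|\le r\}.$$
This set does not depend on the ballots in block $j$. It is contained in $K_{r+1}$, so $\|u_r\|^2\ge N_{r+1}$.

The minimum-norm point $u$ of a convex set satisfies $\langle y,u\rangle\ge\|u\|^2$ for every $y$ in the set. Since $u_r$ is nonnegative, every $R$ with $|R|\le r$ therefore satisfies
$$\langle a_R,u_r\rangle\ge\langle a_{R\cup W},u_r\rangle\ge\|u_r\|^2 .$$
The point $v_r$ is a convex combination of these $a_R$, so $\langle v_r,u_r\rangle\ge\|u_r\|^2$. For the unit vectors $\hat v=v_r/\|v_r\|$ and $\hat u=u_r/\|u_r\|$, this gives
$$\langle\hat v,\hat u\rangle^2\ge\|u_r\|^2/N_r\ge N_{r+1}/N_r .$$

Consider the lotteries $p_r(c)=\hat v(c)^2$ and $q_r(c)=\hat u(c)^2$. By Cauchy–Schwarz,
$$\mathrm{TV}(p_r,q_r)=\tfrac12\sum_c|\hat v(c)-\hat u(c)|\,|\hat v(c)+\hat u(c)|\le\tfrac12\|\hat v-\hat u\|\,\|\hat v+\hat u\|=\sqrt{1-\langle\hat v,\hat u\rangle^2}.$$
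It follows that
$$\mathrm{TV}(p_r,q_r)^2\le1-\frac{N_{r+1}}{N_r}\le\ln\frac{N_r}{N_{r+1}}. \tag{2}$$

*The errors telescope.* The output lottery is $p=\frac1s\sum_{r<s}p_r$. Let $q=\frac1s\sum_{r<s}q_r$. By (1), (2) and convexity,
$$\mathrm{TV}(p,q)\le\Big(\frac1s\sum_{r<s}\ln\frac{N_r}{N_{r+1}}\Big)^{1/2}\le\sqrt{\frac{\ln m}{s}}\le\frac\epsilon2 .$$
Two profiles that differ only inside block $j$ have the same $q$. Their output lotteries are thus within $\epsilon$ of each other.

*Accuracy and running time.* Every alternative in the support of $v_r$ equals some $w_Z$, so it is a $k\lceil n/g\rceil$-discard winner. This gives (b). For (a), note that $k\lceil n/g\rceil\le2kn/g\le\rho n$ and $g/k\le3/\rho$.

There are at most $(eg/k)^k$ subsets of $[g]$ of size at most $k$, which bounds the work in Steps 2 and 3. Step 5 is a convex quadratic program with integer data. Such programs can be solved exactly, with a rational solution, in polynomial time [Kozlov *et al.*, 1980]. □

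For fixed $\epsilon$ and $\rho$, part (a) gives a polynomial-time algorithm for every polynomial-time rule. This includes STV, Baldwin, Ranked Pairs and Schulze, each with a fixed tie-breaking order.

Logarithmically many voters are necessary for the guarantee in (a) whenever $\epsilon<1-2\rho$. Suppose $2^n\le m$, and name $2^n$ alternatives by $n$-bit strings. Give voter $i$ two ballots, numbered $0$ and $1$. With ballot $j$ she has utility 1 for strings whose $i$th bit differs from $j$, and utility 0 otherwise. Let $f$ elect the string whose $i$th bit is 1 exactly when voter $i$ casts ballot 1. A $\rho n$-winner differs from this string in at most $\rho n$ bits. On a uniformly random profile of these ballots, a random voter therefore expects at most $\rho$ from honesty and at least $1-\rho$ from her other ballot.

### 4.1 Intuition

Two simpler selections fail. Choosing uniformly among the distinct winners $w_Z$ fails because one voter may be responsible for nearly all of them. Insisting on a winner for which no voter is indispensable fails because there may be none. For example, $f$ may elect the favorite of the first voter present, and all favorites may differ.

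What always holds is that any *two* of the sets indicated by $a_R$, $|R|\le s$, intersect. The squared norm turns this fact into a potential between $1$ and $m$. If some voter has much influence on the lottery at depth $r$, then removing her block shortens the shortest mixture by a noticeable factor. This can happen at only a few depths.

## 5 Bounding the accuracy and cost of any reduction

The square root in the proof above might look like an artifact of the Euclidean norm, since the exponential mechanism alters only $O(\epsilon^{-1}\log m)$ ballots. The next theorem shows that it is necessary. When $n$ is polynomial in $m$, Theorem 1(b) stays well within the stated budget of calls, so the two bounds match.

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is a $b$ such that, for all sufficiently large $m$, all $m^b\le n\le2^m$ and all $\lambda\le c_0\epsilon^{-2}\ln m$:*

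*(a) No $(\lambda,\epsilon)$-reduction makes at most $2^m$ calls.*

*(b) For some base rule, no $\epsilon$-strategyproof rule, whatever its running time, returns a $\lambda$-discard winner with probability at least $9/10$ on every profile.*

*Proof.* Let $q=\lfloor1/(44\epsilon)\rfloor$, which is large when $\epsilon_0$ is small. Put $\omega=\pi/(3q)$, $d=\lfloor(\ln m)/10\rfloor$ and $D=dq^5$. It suffices to treat $\lambda=\lfloor q^2d/10\rfloor$.

Lemma 2 provides a $D$-regular graph $G$ with at most $m^b$ edges, and functions $\phi_c:V(G)\to[-1,1]$ for $c\in C$. For $\lceil m/2\rceil$ *filler* alternatives, $\phi_c$ is identically zero. The functions satisfy:

- **(G1)** $|\phi_c(x)-\phi_c(y)|\le\omega/d$ for every edge $xy$.
- **(G2)** For every vertex $x$ and a uniformly random neighbor $y$,
$$\mathbb E_y[\phi_c(x)-\phi_c(y)]\ge\frac{(1-\cos\omega)\phi_c(x)-\omega^2/100}{d}.$$
- **(G3)** For every connected subgraph with at most $\lambda$ edges, including a single vertex, some $c$ has $\phi_c\ge1/3$ at all of its vertices.

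We build an election in which the profile encodes a vertex $x$, the winner must have large $\phi_c(x)$, and the voters on edges at $x$ would like to move it.

*The profiles.* Assign one voter to each edge of $G$. Any remaining voters cast a fixed ballot and are ignored. We encode vertices by parities, as in Tseitin [1968]. Fix a vertex $x_0$. A set of edges $z\in\mathbb F_2^{E(G)}$ *points at* $x$ if its set of odd-degree vertices is $\{x_0\}\triangle\{x\}$. Let $\mathcal Z$ be the collection of all $z$ that point at some vertex. It contains the empty set. If $z$ points at $x$, then flipping the bit of an edge $xy$ makes it point at $y$.

For an edge $xy$, let $\delta_{xy}(c)=(d/\omega)(\phi_c(y)-\phi_c(x))$, which lies in $[-1,1]$ by (G1). Voter $e$ has four *legal* ballots, one for each bit $z_e$ and each orientation $\theta_e$ of $e$. If $\theta_e$ points from $x$ to $y$, the ballot ranks the alternatives by decreasing utility $(1+\delta_{xy}(c))/2$. The fillers are tied, and are listed consecutively in a secret order called the *tag*. Other ties are broken in a fixed way. Each voter's four tags are distinct and otherwise uniformly random, independently across voters. Write $P(z,\theta)$ for the resulting profile.

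*The base rule.* Given a partial profile, let $R$ be the set of edges whose voters do not cast a legal ballot. Read the bits of all other edges. Suppose that $|R|\le\lambda$ and that these bits extend to some $z\in\mathcal Z$, pointing at $x$. Then $f$ elects the first alternative given by (G3) for the component of $x$ in the graph $(V(G),R)$. In all other cases it elects a fixed alternative.

The component does not depend on the extension. Indeed, if two extensions point at $x$ and $x'$, their sum is a subset of $R$ whose odd-degree vertices are $\{x\}\triangle\{x'\}$. So $x$ and $x'$ are connected in $R$.

*The winner must score well at $x$.* Draw $z\in\mathcal Z$ and $\theta$ uniformly and independently. Let $z$ point at $x$, and let $w$ be the output on $P=P(z,\theta)$ of a mechanism contradicting (a) or (b). We claim that the tags can be fixed so that
$$\mathbb E[\phi_w(x)]\ge1/6. \tag{3}$$
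Every $\lambda$-discard winner $c$ of $f$ at $P$ has $\phi_c(x)\ge1/3$. In case (b), the expectation is therefore at least $\frac9{10}\cdot\frac13-\frac1{10}=\frac15$.

In case (a), let $f_P$ be the version of $f$ in which only the ballots of $P$ count as legal. Every $\lambda$-winner $c$ of $f_P$ at $P$ has $\phi_c(x)\ge1/3$. By Lemma 1, the reduction behaves identically with $f$ and with $f_P$, except with probability $o(1)$ over the tags. The expectation is then at least $\frac15-o(1)$ on average over the tags, which proves the claim. Fix such tags.

*Strategyproofness gives an upper bound.* Let $p(z,\theta)$ be the output lottery, and let $\bar p(z)$ be its average over $\theta$. Let $y$ be a uniformly random neighbor of $x$, let $e=xy$, and let $z'$ be $z$ with bit $e$ flipped. Put $\sigma_y=1$ if $\theta_e$ points from $x$ to $y$, and $\sigma_y=-1$ otherwise.

When $\sigma_y=1$, voter $e$ has utility $(1+\delta_{xy})/2$. She could cast either of her legal ballots with the opposite bit. Average her incentive constraint over these two ballots and over the orientations of all other edges. Using $\mathbb E[X\mid\sigma_y=1]=\mathbb E[X]+\mathbb E[\sigma_yX]$, we get
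$$\langle\bar p(z')-\bar p(z),\delta_{xy}\rangle\le2\epsilon+\mathbb E_\theta\big[\sigma_y\langle p(z,\theta),\delta_{xy}\rangle\big].$$
The average of the last term over $y$ is at most
$$\mathbb E_\theta\Big[\max_c\frac1D\sum_y\sigma_y\delta_{xy}(c)\Big]\le\sqrt{\frac{2\ln m}{D}}\le\sqrt{\frac{40}{q^5}},$$
by the standard bound on the maximum of $m$ Rademacher sums. For large $q$, we conclude that
$$\mathbb E\,\langle\bar p(z')-\bar p(z),\delta_{xy}\rangle\le\frac1{22q}+\sqrt{\frac{40}{q^5}}<\frac1{11q}. \tag{4}$$

*Accuracy gives a larger lower bound.* Since $G$ is regular, the involution $(z,e)\mapsto(z',e)$ preserves the distribution of $(z,e)$. It exchanges $x$ and $y$, and $\delta_{yx}=-\delta_{xy}$. So the left side of (4) equals $-2\,\mathbb E\langle\bar p(z),\delta_{xy}\rangle$. By (G2), (3) and $1-\cos\omega\ge\omega^2/3$, this is at least
$$\frac2\omega\Big(\frac{\omega^2}{18}-\frac{\omega^2}{100}\Big)>\frac\omega{11}>\frac1{11q},$$
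which contradicts (4). □

The next theorem explains why $\epsilon$ is held fixed in our polynomial-time statements. It adapts the hidden-record arguments of Linder *et al.* [2025] and Steinke and Steinke [2025] from privacy to incentives.

**Theorem 3.** *Let $m$ be sufficiently large, $\epsilon\le1/2$, $t=\lfloor1/(2\epsilon)\rfloor$, $t\le n\le2^m$ and $1\le\lambda\le n$. In the worst case, every $(\lambda,\epsilon)$-reduction makes at least $\min\{2^m,\frac14(n/\lambda)^t\}$ calls.*

*Proof.* Suppose the reduction makes at most $Q\le2^m$ calls. Fix two alternatives A and B. Give each voter two legal ballots, one red and one blue. Both rank A first, followed by the other alternatives in distinct random orders, which serve as tags. Every voter has utility 1 for A and 0 otherwise. Let $f$ elect A if nobody casts her red ballot and at most $\lambda$ voters fail to cast their blue ballot. Otherwise $f$ elects B.

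Let $P$ be the all-blue profile. Let $P'$ be red on a uniformly random set $T$ of $t$ voters, and blue elsewhere. Switching the red voters to blue one at a time shows that
$$\Pr[\text{A on }P]-\Pr[\text{A on }P']\le t\epsilon\le1/2 .$$

Define $f_P$ and $f_{P'}$ as in Lemma 1. The only $\lambda$-winner of $f_P$ at $P$ is A. By that lemma, $\Pr[\text{A on }P]\ge9/10-o(1)$.

The rule $f_{P'}$ elects B unless a call alters at most $\lambda$ entries of $P'$, including all of $T$. The profile $P'$ is independent of $T$. Hence, when the reduction is run on $P'$ with the constant rule B, each call has this form with probability at most $(\lambda/n)^t$. That run outputs A with probability at most $1/10$. By Lemma 1 again,
$$\Pr[\text{A on }P']\le1/10+Q(\lambda/n)^t+o(1).$$
Combining the three inequalities gives $Q(\lambda/n)^t\ge3/10-o(1)\ge1/4$. □

## 6 Separating strategyproofness from privacy and elicitation

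Lee derives strategyproofness and privacy from a single inequality. With unlimited computation, both are attainable for every rule with $O(\log m)$ voters at fixed accuracy. In polynomial time they come apart. The proof places unforgeable certificates in the ballots, an idea from hardness results for private synthetic data [Dwork *et al.*, 2009].

**Theorem 4.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $\gamma\in(0,1)$ and $\alpha>0$. There is an anonymous polynomial-time base rule $f$ with the following property. For every polynomial-time algorithm, all sufficiently large $m$, all $n\le m^{1-\gamma}$ and all $\lambda<n/2$, the algorithm cannot both be $\alpha$-differentially private and return a $\lambda$-winner with probability at least $1/2$ on every profile.*

*Proof.* Let $\kappa=\lfloor m^{\gamma/3}\rfloor$ and $\ell=\lfloor m^{1-\gamma/2}\rfloor$, and number the alternatives from 1. The assumption yields a polynomial-time pseudorandom generator $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ [Håstad *et al.*, 1999].

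A ranking encodes $\lfloor m/2\rfloor$ bits through its order on fixed disjoint pairs. For large $m$, these bits can hold a table $y=(y_1,\dots,y_\ell)$ of $2\kappa$-bit strings, an index $j\in[\ell]$, and a seed $\sigma$. Call the ballot *valid* if $\Gamma(\sigma)=y_j$. The rule $f$ finds the table carried by a strict majority of the ballots present, and elects the smallest index on a valid ballot with that table. If there is no such ballot, it elects alternative 1.

Suppose an algorithm has both properties for infinitely many $m$. Draw seeds $\sigma_1,\dots,\sigma_\ell$ and indices $j_1,\dots,j_n\in[\ell]$ uniformly and independently. Set $y_j=\Gamma(\sigma_j)$, and let voter $i$ cast $(y,j_i,\sigma_{j_i})$. Let $J=\{j_1,\dots,j_n\}$, and let $w$ be the output.

Redrawing $j_i$ changes one ballot and makes the profile independent of the original $j_i$. Privacy therefore gives $\Pr[w=j_i]\le(1+\alpha)/\ell$. Summing over voters, $\Pr[w\in J]\le(1+\alpha)n/\ell=o(1)$.

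Now replace each $y_j$ with $j\notin J$ by a uniform string. With probability at least $1-\ell2^{-\kappa}$, none of these strings is in the image of $\Gamma$. Altering fewer than $n/2$ ballots preserves the majority table and leaves a valid ballot carrying it. So every $\lambda$-winner then lies in $J$, and $\Pr[w\in J]\ge1/2-o(1)$.

The seeds of the replaced strings appear on no ballot, and $m$ is polynomial in $\kappa$. Testing whether $w\in J$ thus distinguishes polynomially many independent outputs of $\Gamma$ from uniform strings. By a hybrid argument, this contradicts pseudorandomness. □

Algorithm 1 reads complete ballots. A standard counting argument shows that, for arbitrary rules, at most a constant factor can be saved.

**Theorem 5.** *For sufficiently large $m$ and every $n$, there is a base rule for which returning an $(n/4)$-winner with probability at least $9/10$ requires $\Omega(nm\log m)$ pairwise comparisons in the worst case.*

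*Proof.* At most $2^n(m!)^{n/2}$ profiles lie within $n/2$ changes of a given profile. We can therefore greedily choose $K\ge(m!)^{n/3}$ profiles, any two of which differ in more than $n/2$ entries. Label each independently with one of two alternatives by a fair coin. Let $f$ elect that label on all partial profiles within $n/4$ changes. The label is then the only $(n/4)$-winner.

An algorithm using $h$ comparisons yields, by averaging, a decision tree of depth $h$ that is correct on $9/10$ of the chosen profiles. There are at most $(nm^2)^{2^{h+1}}$ trees of depth $h$. By Hoeffding's inequality, each is this accurate with probability at most $e^{-0.32K}$. Some labeling therefore defeats every tree unless $2^{h+1}\ln(nm^2)\ge0.32K$, which forces $h=\Omega(nm\log m)$. □

## 7 Group strategyproofness

Changing $t$ ballots one at a time bounds the effect of a coalition by $t\epsilon$. Algorithm 1 does better, and it does not need to know $t$.

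**Theorem 6.** *With the parameters of Theorem 1, changing any $t$ ballots moves the output of Algorithm 1 by at most $2\epsilon\sqrt t$ in total variation. In particular, no member of a coalition of $t$ voters gains more than $2\epsilon\sqrt t$.*

*Proof.* Let $W$ be the set of blocks containing the changed ballots. The bound increases with $t$, so we may assume $|W|=t$. For $0\le r\le s-t$, define $u_r$ and $q_r$ from $W$ as in the proof of Theorem 1. Now $u_r\in K_{r+t}$, so (2) becomes
$$\mathrm{TV}(p_r,q_r)^2\le\ln(N_r/N_{r+t}).$$
These bounds sum to at most $t\ln m$, since each term $\ln(N_i/N_{i+1})$ is counted at most $t$ times. For the at most $t-1$ remaining values of $r$, let $q_r$ be uniform and bound the squared distance by 1.

The average of the $q_r$ does not depend on the ballots in $W$. The two output lotteries are therefore within
$$2\sqrt{(t\ln m+t-1)/s}\le2\epsilon\sqrt t$$
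of each other. □

## 8 Discussion and Future Work

The proof of Theorem 1 never uses the fact that ballots are rankings. It applies equally to approval and cardinal ballots, and gives worst-case stability for any deterministic computation with $m$ possible outputs.

Our results have three main limitations. First, Theorem 1 is a feasibility result, and its exponent is large. It also inherits the cost of $f$, so it does not make Kemeny's rule tractable. Theorem 3 leaves open whether $\mathrm{poly}(m,n)\cdot(2/\rho)^{O(1/\epsilon)}$ adaptive calls suffice.

Second, the rules in our lower bounds are built for the purpose. They limit general methods, but particular rules such as STV may allow better guarantees.

Finally, Theorem 4 concerns electorates smaller than the set of alternatives. We do not know whether every polynomial-time rule has a polynomial-time private approximation, at fixed accuracy, once $n$ is a sufficiently large polynomial in $m$.

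## Appendix

**Lemma 1.** *Let $n\le2^m$. Suppose each voter not ignored by $f$ has a list of at most four legal ballots. Each ballot is determined by its position in the list and by a tag that can be read from it. A voter's tags are uniformly random distinct elements of a set of size $N\ge\lceil m/2\rceil!$, independently across voters. Let $f$ be a fixed function of which list position, if any, each voter casts.*

*Let $P$ be a profile of legal ballots whose positions are chosen independently of the tags. Let $f_P$ act as $f$ does, except that it treats the list entries not used in $P$ as illegal. For any reduction making at most $2^m$ calls, the runs on $(P,f)$ and $(P,f_P)$ with the same coins coincide, except with probability $o(1)$ as $m\to\infty$.*

*Proof.* Condition on $P$, the positions it uses, and the coins. This fixes $f_P$ and all calls in the run with $f_P$. The runs can diverge only if one of these calls gives some voter one of her unused legal ballots. Each unused tag is uniform among $N-1$ values. So this has probability at most $3n2^m/(N-1)=o(1)$. □

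**Lemma 2.** *Let $q$ exceed a suitable absolute constant, and let $m$ be sufficiently large in terms of $q$. Put $\omega=\pi/(3q)$, $d=\lfloor(\ln m)/10\rfloor$ and $\lambda=\lfloor q^2d/10\rfloor$. There is a $dq^5$-regular graph $G$ with at most $m^b$ edges, where $b$ depends only on $q$, and there are functions $\phi_c:V(G)\to[-1,1]$ for $c\in C$ satisfying (G1)–(G3). Of these functions, $\lceil m/2\rceil$ are identically zero.*

*Proof.* We build a graph $G_0$ that depends only on $q$, and then take a power of it.

*The base graph.* For all $\Delta,h\ge3$, there is a $\Delta$-regular graph of girth at least $h$ with at most $4\Delta^h$ vertices [Erdős and Sachs, 1963]. Let $H$ be such a graph with $\Delta=q^5$ and $h=q^2+1$.

A *signing* $\xi$ assigns values $\xi(v,v')=-\xi(v',v)\in\{\pm1\}$ to the edges of $H$. Call it *balanced* if $|\sum_{v'\sim v}\xi(v,v')|\le\Delta\omega/100$ at every vertex $v$. By Hoeffding's inequality, a uniform signing is unbalanced with probability at most
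$$8\Delta^{q^2+1}\exp(-\Delta\omega^2/20000).$$
Since $\Delta\omega^2\ge q^3$, this is below $1/1000$ for large $q$. Let $\mathcal B$ be the set of balanced signings.

The vertices of $G_0$ are the pairs $(v,a)$ with $v\in V(H)$ and $a\in\mathbb Z_{6q}^{\mathcal B}$. Join $(v,a)$ to $(v',a')$ when $v\sim v'$ and $a'_\xi=a_\xi+\xi(v,v')$ for every $\xi\in\mathcal B$. This graph is $\Delta$-regular. For $\xi\in\mathcal B$ and $\beta\in\mathbb Z_{6q}$, define the *base function*
$$\chi_{\xi,\beta}(v,a)=\cos(\omega(a_\xi+\beta)).$$
A base function $\chi$ changes by at most $\omega$ along an edge. The identity
$$\cos A-\cos(A\pm\omega)=(1-\cos\omega)\cos A\pm\sin A\sin\omega,$$
together with balance, gives
$$\mathbb E_{y\sim x}[\chi(x)-\chi(y)]\ge(1-\cos\omega)\chi(x)-\omega^2/100. \tag{5}$$

We claim that if $F$ is a connected subgraph of $G_0$ with at most $q^2$ edges, then a uniformly random base function satisfies
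$$\Pr[\chi\ge1/2\text{ throughout }F]\ge1/100. \tag{6}$$
By the girth bound, $F$ projects to a tree in $H$. Fix a root in $F$. The label $a_\xi+\beta$ at the root is uniform and independent of $\xi$. Every other label in $F$ is obtained from it by adding the signs along the corresponding path in the tree.

If $\xi$ were uniform among all signings, Lemma 3 would place all labels in $\{-(q-1),\dots,q-1\}$ modulo $6q$ with probability at least $0.014$. Conditioning on balance lowers this by at most $0.001$. On that event, $\chi\ge\cos(\pi/3)=1/2$ throughout $F$, which proves (6).

*The product.* Let $G$ be the $d$th Cartesian power of $G_0$, in which an edge moves one coordinate along an edge of $G_0$. It has degree $d\Delta$ and $|V(G_0)|^d d\Delta/2\le m^b$ edges. For each of $\lfloor m/2\rfloor$ alternatives $c$, independently draw uniform base functions $\chi_{c,1},\dots,\chi_{c,d}$ and set
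$$\phi_c(x_1,\dots,x_d)=\frac1d\sum_{i=1}^d\chi_{c,i}(x_i).$$
Set $\phi_c=0$ for the other alternatives. Property (G1) is immediate. Property (G2) is trivial for the zero functions. For the others it follows from (5), because a random neighbor moves a uniformly random coordinate.

For (G3), fix a connected subgraph $F$ of $G$ with at most $\lambda$ edges. Its $d$ projections to $G_0$ are connected and have at most $\lambda$ edges in total. So at least $9d/10$ of them have at most $q^2$ edges. By (6), a given non-filler $c$ has $\chi_{c,i}\ge1/2$ on all these projections with probability at least $100^{-d}\ge m^{-1/2}$. In that case,
$$\phi_c\ge\tfrac9{10}\cdot\tfrac12-\tfrac1{10}>\tfrac13\quad\text{throughout }F.$$
The probability that no alternative works for $F$ is thus at most $e^{-\sqrt m/3}$.

Every such $F$ is traced by a walk of length at most $2\lambda$. The number of choices for $F$ is therefore at most $|V(G)|(d\Delta+1)^{2\lambda}=\exp(O_q(\ln^2m))$. For large $m$, a union bound shows that some choice of the functions satisfies (G3). □

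The last lemma uses the entropy method for counting tree homomorphisms [Csikvári and Lin, 2014].

**Lemma 3.** *Let $q\ge2$, and take a rooted tree with $j\le q^2$ edges. Give the root a uniform label in $\mathbb Z_{6q}$. Give each other vertex its parent's label plus an independent uniform sign. With probability at least $0.014$, every label lies in $I=\{-(q-1),\dots,q-1\}$ modulo $6q$.*

*Proof.* Let $\psi(a)=q^{-1/2}\cos(\pi a/(2q))$ and $\mu=2\cos(\pi/(2q))$. Then $\psi$ is positive on $I$ and vanishes at $\pm q$. It also satisfies
$$\sum_{a\in I}\psi(a)^2=1,\qquad\psi(a-1)+\psi(a+1)=\mu\psi(a).$$
Consider the Markov chain on $I$ that moves from $a$ to $a'=a\pm1$ with probability $\psi(a')/(\mu\psi(a))$. It is reversible, with stationary distribution $\psi^2$.

Run this chain down the tree from a stationary root. The root has entropy at least $\ln q$, since $\psi^2\le1/q$. Each edge adds conditional entropy
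$$\mathbb E[\ln\mu+\ln\psi(a)-\ln\psi(a')]=\ln\mu,$$
because both of its endpoints are stationary. Hence there are at least $q\mu^j$ labelings by $I$ in which adjacent labels differ by 1.

Under the process in the statement, each of these labelings has probability $2^{-j}/(6q)$. Using $\cos y\ge e^{-y^2}$ for $0\le y\le\pi/4$, their total probability is at least
$$\tfrac16\cos^j\big(\pi/(2q)\big)\ge\tfrac16e^{-\pi^2/4}>0.014.\qquad\square$$
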